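# A short proof of the existence and multiplicity conditions for feedback Nash equilibria in scalar $N$-player linear quadratic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Nortmann, Sassano and Mylvaganam gives conditions for the existence, number and closed-loop behaviour of stabilising linear feedback Nash equilibria. It applies to scalar, discrete-time, infinite-horizon linear quadratic games whose normalised state weights exceed $-1$. A short, self-contained proof of all seven parts is given, which does not require the original family of $2^N$ auxiliary functions. Two of the parts are obtained under weaker hypotheses.

## 1. Introduction

Linear quadratic games are a basic model of several decision makers who steer one system while pursuing different objectives (Başar & Olsder 1998). Over an infinite horizon, even a game with a scalar state may have no feedback Nash equilibrium (FNE), or many. In continuous time, the possibilities were classified by geometric means in Engwerda (2000, 2016). In discrete time, two-player games were studied geometrically by Nortmann et al. (2023) and via Gröbner bases by Salizzoni et al. (2025). The $N$-player case is the subject of Nortmann, Sassano & Mylvaganam (2025), referred to below as [NSM]. Cavalagli et al. (2026) extend the parametrisation used there to discounted games with positive weights.

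This note concerns the main result of [NSM], namely Theorem 2 in the numbering of arXiv:2411.19377. The original proof starts from coupled equations supplied by dynamic programming and verifies a second-order condition by solving for the best responses. It then represents equilibria as intersections of a horizontal line with the graphs of $2^N$ functions, whose ordering, asymptotes, domains, junctions and one-sided limits are examined.

Most of this analysis can be avoided by the following observations.

- After rescaling, the equilibrium equations decouple as the open-loop coefficient tends to infinity, and their solutions become the vertices of the cube $\{0,1\}^N$. Exactly one vertex is spurious, which gives the count $2^N-1$.
- If the largest weight is positive, the optimality condition of the corresponding player is a square at one end of an interval and minus a square at the other. This gives existence.
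- The uniqueness and non-existence statements need only one odd function and one inequality. This step keeps the monotonicity idea of [NSM].

The equilibrium equations are derived directly from the definition. Beyond elementary calculus, only the implicit function theorem is used.

Section 2 introduces the game and its equilibrium equations, and Section 3 singles out the equilibria with small gains. The theorem is stated and proved in Section 4. An example and a conclusion follow in Sections 5 and 6.

## 2. Preliminaries

Consider the game with dynamics and costs

$$
x(k+1)=ax(k)+\sum_{i=1}^N b_iu_i(k),\qquad J_i=\sum_{k=0}^\infty\big(q_ix(k)^2+r_iu_i(k)^2\big), \tag{1}
$$

where $x(0)=x_0$, all quantities are real scalars, $b_i\neq0$ and $r_i>0$.

**Definition 1.** Strategies $u_i=k_ix$, $i=1,\dots,N$, are *admissible* if the closed-loop coefficient $c=a+\sum_i b_ik_i$ satisfies $|c|<1$. They form an *FNE* if, in addition, no player $i$ can lower $J_i$, for any $x_0$, by changing $k_i$ alone while preserving admissibility.

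The standing assumption of [NSM] is in force throughout.

**Assumption 1.** The normalised weights $\sigma_i=b_i^2q_i/r_i$ satisfy $\sigma_1\ge\dots\ge\sigma_N>-1$.

Strategies are described by the normalised gains $y_i=-b_ik_i$, so that

$$
a=c+\sum_{i=1}^N y_i. \tag{2}
$$

**Lemma 1.** *The gains $y_1,\dots,y_N$ form an FNE if and only if $|c|<1$ and*

$$
P_i(c,y_i):=cy_i^2-(1-c^2)y_i+c\sigma_i=0,\qquad i=1,\dots,N. \tag{3}
$$

*Proof.* Let $|c|<1$. Summing a geometric series gives $J_i=(r_ix_0^2/b_i^2)\,\pi_i$, where $\pi_i=(\sigma_i+y_i^2)/(1-c^2)$. In this notation, (3) reads $y_i=c\pi_i$. Replacing $y_i$ by $y_i+d$, with $|c-d|<1$, changes $\pi_i$ by

$$
\frac{2(y_i-c\pi_i)\,d+(1+\pi_i)\,d^2}{1-(c-d)^2}. \tag{4}
$$

At an FNE this is non-negative for small $d$ of either sign, so $y_i=c\pi_i$. Conversely, substituting $y_i=c\pi_i$ into the definition of $\pi_i$ gives

$$
(1+\pi_i)(1-c^2\pi_i)=1+\sigma_i>0. \tag{5}
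$$

This is impossible if $\pi_i\le-1$. Hence $1+\pi_i>0$, and (4) is non-negative. ∎

**Remark 1.** For positive weights, (3) is derived from the geometric series in Cavalagli et al. (2026, Proposition 2.2). Cost differences such as (4) are standard, see e.g. Thömmes et al. (2026, proof of Theorem 1). The factorisation (5) accommodates negative weights and takes the place of [NSM, Lemma 1].

## 3. Minimal FNE

For fixed $c\ne0$, each equation in (3) is a quadratic in $y_i$. Its discriminant $\Delta_i(c)=(1-c^2)^2-4\sigma_ic^2$ is smallest for $i=1$. Let

$$
I=\{c\in(-1,1):\Delta_1(c)\ge0\}=
\begin{cases}
(-1,1)&\text{if }\sigma_1\le0,\\
[-\bar c,\bar c]&\text{if }\sigma_1>0,
\end{cases}
$$

where $\bar c=\sqrt{\sigma_1+1}-\sqrt{\sigma_1}$ is the positive solution of $1-\bar c^2=2\bar c\sqrt{\sigma_1}$. On $I$, define the odd continuous functions

$$
m_i(c)=\frac{2\sigma_ic}{1-c^2+\sqrt{\Delta_i(c)}},\qquad g(c)=c+\sum_{i=1}^N m_i(c).
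$$

Here $m_i(c)$ is the root of $P_i(c,\cdot)$ of least modulus. An FNE is called *minimal* if $y_i=m_i(c)$ for all $i$.

For $c\neq0$, write $\xi=(1-c^2)/(2|c|)$. Two of the conditions in [NSM] concern the sign of

$$
D(\xi)=\sum_{i=1}^N\frac{\xi}{\sqrt{\xi^2-\sigma_i}}-(N-1)-\frac{\xi}{\sqrt{\xi^2+1}}
$$

on the interval $\Xi=\{\xi>0:\xi^2>\sigma_1\}$. Finally, let $s_i=\sqrt{\max(-\sigma_i,0)}$.

**Lemma 2.** *The following statements hold.*

*i. Every FNE has $c\in I$. The minimal FNE correspond one-to-one to the solutions $c\in I$ of $g(c)=a$.*

*ii. If $D$ has no zero in $\Xi$, then $g$ is strictly monotone on $I$. It is increasing if $D>0$.*

*iii. Every non-minimal FNE has $c\ne0$ and satisfies*

$$
|a|\ \ge\ g(|c|)+2\sqrt{\xi^2-\sigma_1}\ >\ \delta:=1+s_1-\sum_{i=2}^N s_i. \tag{6}
$$

*Proof.* Item i follows from (2) and Lemma 1, since the gains are real.

For positive $c\in I$, we have $c+\xi=\sqrt{\xi^2+1}$. The roots of $P_i(c,\cdot)$ are $\xi\pm\sqrt{\xi^2-\sigma_i}$, and $m_i(c)$ is the smaller one. Therefore

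$$
g(c)=\sqrt{\xi^2+1}+(N-1)\xi-\sum_{i=1}^N\sqrt{\xi^2-\sigma_i}. \tag{7}
$$

On $\Xi$, the derivative of the right-hand side with respect to $\xi$ is the continuous function $-D(\xi)$. Since $\xi$ is strictly decreasing in $c>0$, and $g$ is odd and continuous, item ii follows.

For item iii, note that $c=0$ forces $y_i=0=m_i(0)$ for all $i$, so a non-minimal FNE has $c\neq0$. Changing the signs of $a$, $c$ and all $y_i$ if necessary, assume $c>0$. Then $y_i\ge m_i(c)$ for all $i$, and for some $j$

$$
y_j-m_j(c)=2\sqrt{\xi^2-\sigma_j}\ge2\sqrt{\xi^2-\sigma_1}.
$$

Together with (2), this gives the first inequality. By (7), the middle expression in (6) equals

$$
\sqrt{\xi^2+1}+\sqrt{\xi^2-\sigma_1}-\sum_{i=2}^N\Big(\sqrt{\xi^2-\sigma_i}-\xi\Big).
$$

The first term exceeds $1$, and $s_i\le\sqrt{\xi^2-\sigma_i}\le\xi+s_i$ for all $i$. This gives the second inequality. ∎

**Remark 2.** The variable $\xi$ is taken from [NSM]. As functions of $\xi>0$, the right-hand side of (7) and the middle expression in (6) are the functions $f_1$ and $f_2$ of that paper. The idea of proving uniqueness by separating one monotone branch from the others also comes from there, and builds on the continuous-time analysis of Engwerda (2016).

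## 4. Existence, number and properties of FNE

The items below are numbered as in [NSM, Theorem 2]. The thresholds implicit in "sufficiently large" and "sufficiently small" depend only on $\sigma_1,\dots,\sigma_N$.

**Theorem 1.** *Under Assumption 1, the game (1) has the following properties.*

*i. For all sufficiently large $|a|$, there are exactly $2^N-1$ FNE.*

*ii. If $\sigma_1>0$, there is an FNE for every $a$.*

*iii. If $\sigma_1>0$, every FNE satisfies $|c|\le\sqrt{\sigma_1+1}-\sqrt{\sigma_1}$.*

*iv. If $\sigma_N\ge0$ and $|a|<1$, there is exactly one FNE.*

*v. If $\sigma_1>0$ and $D>0$ on $\Xi$, there is exactly one FNE for all sufficiently small $|a|$.*

*vi. If $\sigma_1\le0$, $\sum_{i=2}^N\sqrt{-\sigma_i}-\sqrt{-\sigma_1}<1$ and $D$ has no zero in $\Xi$, there is exactly one FNE for all sufficiently small $|a|$.*

*vii. If $\sigma_1=\dots=\sigma_N=0$ and $|a|=1$, there is no FNE.*

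*Proof.* *Item i.* Let $a\neq0$. Every FNE has $c\ne0$, since otherwise (3) and (2) give $a=0$. Set $\varepsilon=1/a$ and $v_i=cy_i$. Multiplying (2) by $\varepsilon c$ and (3) by $c$ shows that the FNE correspond one-to-one to the real solutions $(c,v)$, with $0<|c|<1$, of

$$
\begin{aligned}
c-\varepsilon\Big(c^2+\sum_{j=1}^N v_j\Big)&=0,\\
v_i^2-(1-c^2)v_i+c^2\sigma_i&=0,\qquad i=1,\dots,N.
\end{aligned} \tag{8}
$$

At $\varepsilon=0$, the solutions of (8) are the $2^N$ points with $c=0$ and $v\in\{0,1\}^N$. At each of them, the Jacobian with respect to $(c,v)$ is the invertible matrix $\operatorname{diag}(1,2v_1-1,\dots,2v_N-1)$. By the implicit function theorem, these points have disjoint open neighbourhoods in $\{|c|<1\}$, each containing exactly one solution for all small $|\varepsilon|$.

For small $|\varepsilon|$, there are no other solutions with $|c|\le1$. Indeed, such solutions are bounded uniformly in $\varepsilon$, because each $v_i$ is a root of a monic quadratic with bounded coefficients. A sequence of them outside the neighbourhoods, with $\varepsilon\to0$, would therefore accumulate at an additional solution for $\varepsilon=0$.

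It remains to discard the solutions with $c=0$. For $\varepsilon\neq0$, these are given by $v\in\{0,1\}^N$ and $\sum_jv_j=0$. Only the origin is discarded, which leaves $2^N-1$ FNE.

*Item ii.* For $c\in[-\bar c,\bar c]$, let $y_i=m_i(c)$ for $i\ge2$, and let $y_1(c)=a-c-\sum_{i\ge2}m_i(c)$. Then (2) holds, as does (3) for $i\ge2$. Since $1-\bar c^2=2\bar c\sqrt{\sigma_1}$, every real $y$ satisfies

$$
P_1(\bar c,y)=\bar c\,(y-\sqrt{\sigma_1})^2\ge0,\qquad P_1(-\bar c,y)=-\bar c\,(y+\sqrt{\sigma_1})^2\le0.
$$

The continuous function $c\mapsto P_1(c,y_1(c))$ thus has a zero, which yields an FNE by Lemma 1.

*Item iii.* This is the statement $c\in I$ of Lemma 2.i.

*Item iv.* Here $\delta=1$, so every FNE is minimal by (6). Each term of the sum in $D$ is at least $1$, so $D>0$. By Lemma 2 there is at most one FNE. One exists by item ii if $\sigma_1>0$. Otherwise all weights vanish, and $y_1=\dots=y_N=0$ is an FNE.

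*Items v and vi.* The function $g$ is odd, continuous and, by Lemma 2.ii, strictly monotone. Hence there is exactly one minimal FNE for all small $|a|$. To exclude non-minimal FNE, it suffices to bound the middle expression in (6) below by a positive constant.

In item vi, $\delta>0$ by hypothesis. In item v, $g$ is increasing, so the middle expression is a positive continuous function of $|c|\in(0,\bar c]$. It tends to infinity as $|c|\to0$, and therefore has a positive minimum.

*Item vii.* Here $g(c)=c$ on $I=(-1,1)$, and $\delta=1$. A minimal FNE thus requires $|a|<1$, whereas a non-minimal one requires $|a|>1$ by (6). ∎

**Remark 3.** Theorem 1 contains [NSM, Theorem 2], where sufficiently large and sufficiently small $|a|$ are written $|a|\gg1$ and $|a|\ll1$. The conditions involving $\xi$ in items v and vi of that theorem are $D(|\xi|)>0$ and $D(|\xi|)\ne0$, respectively. They are understood to hold for all $\xi\neq0$ at which they are defined, as in [NSM, Lemma 3.vi], on which the original proof relies. With these conventions, items i, ii, iv, vi and vii coincide with the originals. The other two are stronger.

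- The original item iii requires a positive weight that differs from all the other weights. It gives $|c|\le\sqrt{\bar\sigma+1}-\sqrt{\bar\sigma}$, where $\bar\sigma$ is the largest such weight. This follows from item iii above, because $\bar\sigma\le\sigma_1$ and $\sqrt{\sigma+1}-\sqrt\sigma$ decreases with $\sigma$. When all weights are positive, the bound with $\sigma_1$ appears in Cavalagli et al. (2026, Proposition 3.3).
- The original item v also assumes $\sigma_N<0$, $\sigma_1>\sigma_2$ and $\sum_{i=2}^N\sqrt{\sigma_1-\sigma_i}<(N-1)\sqrt{\sigma_1}+\sqrt{\sigma_1+1}$. None of these needs to be assumed.

## 5. Example

Let $N=3$ and $b_i=r_i=1$, so that $\sigma_i=q_i$.

Suppose first that all weights vanish and $a=5$. By (8), each $v_i$ equals $0$ or $1-c^2$. If $n$ players take the second value, then $(n-1)c^2+5c-n=0$. For $n=0$ there is no root with $0<|c|<1$. For $n=1,2,3$ there is exactly one, namely $c=1/5$, $c=(\sqrt{33}-5)/2$ and $c=1/2$, respectively. This gives $3+3+1=7$ FNE, one for each non-zero vertex of the cube.

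Suppose next that $(q_1,q_2,q_3)=(1,1,-1/2)$. For $\xi>1$,

$$
D(\xi)=2\left(\frac{\xi}{\sqrt{\xi^2-1}}-1\right)+\left(\frac{\xi}{\sqrt{\xi^2+1/2}}-\frac{\xi}{\sqrt{\xi^2+1}}\right)>0.
$$

By Theorem 1, an FNE exists for every $a$, every FNE satisfies $|c|\le\sqrt2-1$, and the FNE is unique for small $|a|$. The only positive weight is repeated, so the last two conclusions lie outside the original items iii and v.

## 6. Conclusion

All seven parts of the main theorem of [NSM] have been derived from the definition of an FNE, under the same standing assumption $\sigma_N>-1$. The study of $2^N$ graphs is replaced by a perturbation of the vertices of a cube, a sign change and the inequality (6). The argument also sharpens the closed-loop bound when the largest weight is positive and repeated, and removes three hypotheses from one uniqueness statement.

## References

Başar, T. & Olsder, G. J. (1998), *Dynamic Noncooperative Game Theory*, 2nd edn, SIAM.

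Cavalagli, C., Bemporad, A. & Zanon, M. (2026), 'Characterization and computation of feedback Nash equilibria in scalar discounted N-player linear quadratic games', arXiv:2606.13087.

Engwerda, J. C. (2000), 'The solution set of the N-player scalar feedback Nash algebraic Riccati equations', *IEEE Transactions on Automatic Control* 45(12), 2363–2368.

Engwerda, J. C. (2016), 'Properties of feedback Nash equilibria in scalar LQ differential games', *Automatica* 69, 364–374.

Nortmann, B., Monti, A., Sassano, M. & Mylvaganam, T. (2023), 'Feedback Nash equilibria for scalar two-player linear-quadratic discrete-time dynamic games', *IFAC-PapersOnLine* 56(2), 1772–1777.

[NSM] Nortmann, B., Sassano, M. & Mylvaganam, T. (2025), 'Feedback Nash equilibria for scalar N-player linear quadratic dynamic games', *Automatica* 174, 112133; arXiv:2411.19377.

Salizzoni, G., Ouhamma, R. & Kamgarpour, M. (2025), 'Nash equilibria in scalar discrete-time linear quadratic games', *European Control Conference*.

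Thömmes, F., Günther, L., Handwerker, K., Varga, B. & Hohmann, S. (2026), 'On policy gradient dynamics in linear quadratic games', arXiv:2612.18251.
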